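# Asymptotically optimal classification of pure qudit states takes exactly $d-1$ levels of quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning machine receives $n$ copies of each of two independent, uniformly random pure states of dimension $d$, and must later label one further copy. For qubits, a classical record of the training set is known to be as good as the set itself. We determine how much quantum memory is needed when $d\ge3$ and classical storage is free. For fixed $d$ and large $n$, the optimal excess risk is attained to leading order if and only if the memory has at least $d-1$ levels. With $d-1$ levels the excess risk is $O(1/n+(d/n)^{3/2})$. With at most $(1-\eta)d$ levels, for fixed $\eta>0$, it has order $\min\{1,d/n\}$, as it does with no quantum memory. Exact optimality costs much more: for every $n$ and every $d\ge3$, it requires more than half the dimension of the space spanned by the training states.

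---

A device that learns from quantum examples has to keep something between training and use. It can keep measurement outcomes, which are cheap to store, or quantum systems, which are not. It is therefore natural to ask for the smallest quantum system that preserves the value of the examples.

We study this question for binary classification. Two pure states $\psi_0,\psi_1\in\mathbb C^d$ are drawn independently and uniformly. The training set (TS) consists of $n$ labeled copies of each. Later a single data qudit arrives, prepared in either state with probability $1/2$, and the machine must guess its label. The *excess risk* is the average error probability minus the one achievable when both states are known.

This task is a form of supervised quantum learning [1,2]. The best possible machine is the programmable discriminator, which measures the TS and the data together [3–5]. Its error is known in every dimension [4], and large-$n$ expansions for several priors are given in [6]. Sentís, Calsamiglia, Muñoz-Tapia and Bagan [1] proved that for qubits the same error is reached, for every $n$, with no quantum memory. They left higher dimensions open.

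Quantum memory is known to help in other learning tasks [7], with quantitative trade-offs for purity and overlap estimation [8–10]. Closest to our setting, Yu and Hao [11] study learning a qubit decoder with a bounded memory. At fixed fidelity and large dimension, they find up to constants the number of qubits needed to improve substantially on a classical record. Their estimates have additive errors and do not resolve a vanishing excess risk. They also show that, with one training pair and $d\ge3$, exact optimality in their task requires storing the whole pair.

Here we find how far the result of [1] extends. Its asymptotic form holds in every dimension once "no quantum memory" is replaced by "$d-1$ levels", and this number cannot be lowered. The required memory does not grow with $n$ and is smaller than one training example. The exact form, valid for any size of the TS, is special to qubits: for $d\ge3$ not even one full qubit of storage can be saved.

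We first state the results and construct the machine. We then prove the three lower bounds. Supporting calculations are in Methods.

## Results

**Programmable machines.** Throughout, $d\ge3$, $[\psi]=|\psi\rangle\langle\psi|$, and
$$N=n+1,\qquad M=n+d-1,\qquad D_n=\binom{n+d-1}{n}.$$
The letter $C$ in an estimate denotes an absolute constant, which may change from line to line. The overlap $c=|\langle\psi_0|\psi_1\rangle|$ satisfies $\Pr(c>t)=(1-t^2)^{d-1}$. Known states are discriminated with error $(1-\lambda)/2$, where $\lambda=\sqrt{1-c^2}$, and
$$\mathbb E\lambda=\frac{2d-2}{2d-1},\qquad \mathbb E\lambda^{-1}=\frac{2d-2}{2d-3}.\tag{1}$$

The training states span $\mathcal H=\mathrm{Sym}^n\mathbb C^d\otimes\mathrm{Sym}^n\mathbb C^d$, of dimension $D_n^2$. Under $\mathrm U(d)$ it splits as $\bigoplus_{j=0}^nV_j$, where $V_j$ has highest weight $(n+j,n-j)$. We represent $\mathcal H$ by polynomials homogeneous of degree $n$ in each of $x,y\in\mathbb C^d$, with orthonormal basis $x^\alpha y^\beta/\sqrt{\alpha!\beta!}$. Put
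$$L_{ab}=x_a\partial_{x_b}+y_a\partial_{y_b},\qquad X_{ab}=x_a\partial_{x_b}-y_a\partial_{y_b},\qquad X=\sum_{a,b}X_{ab}\otimes|e_b\rangle\langle e_a|.$$
The $L_{ab}$ generate the action of $\mathrm U(d)$. The invariant operator $X$ is $N$ times the difference of the projectors that symmetrize the data with the first and with the second class. Hence a measurement $\{E_0,E_1\}$ on $\mathcal H\otimes\mathbb C^d$ has average error
$$P=\frac12-\frac{S}{2N},\qquad S=\frac{\operatorname{tr}(XE_0)}{D_nD_{n+1}}.\tag{2}$$

The spectrum of $X$ is known [4]. Its nonzero eigenvalues are $\pm\kappa_j$ for $1\le j\le n$, where $\kappa_j=\sqrt{N^2-j^2}$. Each of these eigenspaces is one copy of the irreducible representation $(n+j,N-j)$.

For $1\le j\le N$, let $p_j$ be the dimension of this representation divided by $D_nD_{n+1}$. The $p_j$ sum to one, and $\langle\cdot\rangle$ denotes the average over them. If $X=X_+-X_-$ is the decomposition into positive and negative parts, then
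$$S^{\rm opt}=\langle\kappa_j\rangle,\qquad S^{\rm opt}-S=\frac{\operatorname{tr}(E_1X_+)+\operatorname{tr}(E_0X_-)}{D_nD_{n+1}}.\tag{3}$$
The optimal excess risk follows from this known solution (see Methods):
$$R^{\rm opt}=\frac{(d-1)^2+o(1)}{(2d-1)(2d-3)\,n}\quad(d\text{ fixed}),\qquad R^{\rm opt}\le\frac Cn\quad(n\ge d).\tag{4}$$

**Learning machines with a quantum memory.** As in [11,12], we count only the quantum system kept between the two stages. A learning machine (LM) with $m$ levels applies an arbitrary instrument to the TS, and keeps the outcome $\mu$ and a system $\mathbb C^m$. It later measures this system together with the data, using an effect $0\le T_\mu\le1$ for the label $0$.

Recording the Kraus index can only help, so we may take one Kraus operator $K_\mu:\mathcal H\to\mathbb C^m$ per outcome. Omitting identities on the data,
$$E_0=\sum_\mu K_\mu^\dagger T_\mu K_\mu,\qquad \sum_\mu K_\mu^\dagger K_\mu=1.$$
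Sums over $\mu$ may be integrals. Let $R_m$ be the infimum of the excess risk over these machines. The machines of [1] have $m=1$.

**Theorem 1.** *For fixed $d\ge3$ and $1\le m\le d-1$,*
$$\frac{d-1-m}{16d}\le\liminf_{n\to\infty}n(R_m-R^{\rm opt})\le\limsup_{n\to\infty}n(R_m-R^{\rm opt})\le\frac{(d-1)(d-1-m)}{2d-3}.$$
*Consequently, $R_m/R^{\rm opt}\to1$ if and only if $m\ge d-1$.*

**Theorem 2.** *For all $d\ge3$ and $n\ge1$,*
$$R_{d-1}\le C\left[\frac1n+\Big(\frac dn\Big)^{3/2}\right].$$
*For each $\eta\in(0,1)$ there is $\gamma_\eta>0$ such that, for all $d\ge3$, $n\ge1$ and $1\le m\le(1-\eta)d$,*
$$\gamma_\eta\min\{1,d/n\}\le R_m\le C\min\{1,d/n\}.$$

**Theorem 3.** *For all $d\ge3$ and $n\ge1$, an LM with excess risk exactly $R^{\rm opt}$ has $m\ge D_n(D_n+1)/2$.*

For example, let each state consist of $q\ge2$ qubits, so that $d=2^q$, and let $n\ge d^3$. A memory of $q$ qubits gives excess risk $O(1/n)$. A memory of $q-1$ qubits gives $\Theta(d/n)$, which is within a constant factor of having none.

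**The machine.** Call a tensor *planar* if it involves only $e_1$ and $e_2$. The planar part of $\mathcal H$ is the qubit training space, and the planar part of $V_j$ has spin $j$. Let $\phi_j=\phi_j^{(n)}$ be its vector $|j,0\rangle$, with Condon–Shortley phases. The seed of the covariant measurement in [1] is a superposition of the $\phi_j$. We also use the unit vectors
$$\chi_{j,k}=\frac{(x_ky_2-x_2y_k)\,\phi_j^{(n-1)}}{\sqrt N}\in V_j,\qquad 0\le j<n,\quad 3\le k\le d,$$
and set $\chi_{n,k}=0$. Each has one excitation outside the plane.

Write $h_j=j/\sqrt{4j^2-1}$ and $\kappa'_j=\sqrt{n^2-j^2}$. In Methods we show that, for $1\le j\le n$,
$$\begin{aligned}
\langle\phi_{j-1}|X_{11}|\phi_j\rangle&=h_j\kappa_j,&\langle\chi_{j-1,k}|X_{k1}|\phi_j\rangle&=h_j\sqrt{(n+j)(N+j)/N},\\
\langle\chi_{j-1,k}|X_{11}|\chi_{j,k}\rangle&=h_j\kappa'_j,&\langle\chi_{j,k}|X_{k1}|\phi_{j-1}\rangle&=h_j\sqrt{(n-j)(N-j)/N}.
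\end{aligned}\tag{5}$$
Elements of these types vanish unless the spin indices differ by one. With $\pi_j=\dim V_j/(D_nD_{n+1})$, we also show that
$$2h_j\sqrt{\pi_j\pi_{j-1}}=p_j\rho_j,\qquad \rho_j=\frac{\kappa_j}{\sqrt{M^2-j^2}}.\tag{6}$$

Let $2\le m\le d-1$, and label the memory levels by $0$ and $k=3,\dots,m+1$. For angles $\theta_j$ to be chosen, define
$$v_0=\sum_j\sqrt{\pi_j}\cos\theta_j\,\phi_j,\qquad v_k=\frac1{\sqrt{m-1}}\sum_j\sqrt{\pi_j}\sin\theta_j\,\chi_{j,k}.$$
The outcome of training is an element $g\in\mathrm U(d)$. Its Kraus operator, relative to Haar measure, is
$$K_g=\sqrt{D_nD_{n+1}}\,\Big(|0\rangle\langle v_0|+\sum_k|k\rangle\langle v_k|\Big)g^\dagger .$$
By Schur's lemma, $\int K_g^\dagger K_g\,dg$ equals $1$ on $V_j$ for $j<n$, and $\cos^2\theta_n$ on $V_n$. We complete the instrument with outcomes on which the machine answers $1$. They contribute nothing to $S$.

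When the data arrives, the machine applies $g^\dagger$ to it and measures a projector $T$. The range of $T$ is spanned by $|0\rangle e_1$ and one vector from each of the orthogonal subspaces $\operatorname{span}\{|k\rangle e_1,|0\rangle e_k\}$. By (5), (6) and the invariance of $X$, the vector $|0\rangle e_1$ contributes to $S$ the amount
$$a=\langle\rho_j\kappa_j\cos\theta_j\cos\theta_{j-1}\rangle.$$
On the $k$th subspace, the contribution is an expectation value of
$$\begin{pmatrix}\langle v_k|X_{11}|v_k\rangle&\langle v_k|X_{k1}|v_0\rangle\\ \langle v_0|X_{1k}|v_k\rangle&\langle v_0|X_{kk}|v_0\rangle\end{pmatrix}=\begin{pmatrix}b/(m-1)&\tau/\sqrt{m-1}\\ \tau/\sqrt{m-1}&0\end{pmatrix},$$
where
$$b=\langle\rho_j\kappa'_j\sin\theta_j\sin\theta_{j-1}\rangle,$$
$$\tau=\frac{\big\langle\rho_j\big[\sqrt{(n+j)(N+j)}\,\sin\theta_{j-1}\cos\theta_j+\sqrt{(n-j)(N-j)}\,\sin\theta_j\cos\theta_{j-1}\big]\big\rangle}{2\sqrt N}.$$
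The term $j=N$ is absent from these averages because $\rho_N=0$. Choosing the top eigenvector in each subspace gives
$$S=a+b+G\big(b,(m-1)\tau^2\big),\qquad G(b,t)=\frac{\sqrt{b^2+4t}-b}{2}\ge\frac tb-\frac{t^2}{b^3}.\tag{7}$$
For $m=1$ we keep only $v_0$, with $\theta_j=0$, and obtain $S=\langle\rho_j\kappa_j\rangle$.

Informally, $ge_1$ estimates the vector on which the data should be projected, and the estimate can err in $d-2$ directions outside the estimated plane. The memory has one reference level and one weakly populated level for each such direction. Interference between these levels corrects the projection.

**Performance of the machine.** Put $\omega_j=M/\sqrt{M^2-j^2}$. Rationalizing the differences of square roots, and using $M^2-N^2\le2(d-2)M$, gives
$$\kappa_j(1-\rho_j)\le(d-2)\omega_j,\qquad \rho_j(\kappa_j-\kappa'_j)\le2\omega_j,\qquad 1-\rho_j\le\frac{2(d-2)\omega_j^2}{M}.\tag{8}$$
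In Methods we show that $j/n$ converges in distribution to $c$ at fixed $d$, and that
$$\langle\omega_j^2\rangle\le\frac{d-1}{d-2}.\tag{9}$$
Thus $\omega_j$ is uniformly integrable, and
$$\limsup_{n\to\infty}\big(S^{\rm opt}-\langle\rho_j\kappa_j\rangle\big)\le(d-2)\,\mathbb E\lambda^{-1}.\tag{10}$$

For $m\ge2$, take $\theta_j=n^{-1/4}f(j/n)$, where $f\ge0$ is a nonzero Lipschitz function on $[0,1]$ that vanishes near $1$. For $j/n$ bounded away from $1$, we have $\rho_j\to1$ and $\kappa_j-\kappa'_j=O(1)$ uniformly. Therefore
$$a+b=\big\langle\rho_j\big[\kappa_j\cos(\theta_j-\theta_{j-1})-(\kappa_j-\kappa'_j)\sin\theta_j\sin\theta_{j-1}\big]\big\rangle=\langle\rho_j\kappa_j\rangle+o(1),$$
$$b=n^{1/2}\big(\mathbb E[\lambda f(c)^2]+o(1)\big),\qquad \tau=n^{1/4}\big(\mathbb Ef(c)+o(1)\big).$$
Since $\tau^4/b^3\to0$, Eq. (7) yields
$$S\ge\langle\rho_j\kappa_j\rangle+(m-1)\frac{(\mathbb Ef(c))^2}{\mathbb E[\lambda f(c)^2]}+o(1).$$
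After taking $n\to\infty$, let $f(c)$ increase to $1/\lambda$. The fraction tends to $\mathbb E\lambda^{-1}$, so each added level removes one of the $d-2$ units in (10). With (1) and (2), this proves the upper bound of Theorem 1.

For Theorem 2 we may assume $n\ge d$, since otherwise its upper bounds are trivial. By (9), $\langle\omega_j\rangle\le1+1/(2d-4)$. Hence
$$S^{\rm opt}-\langle\rho_j\kappa_j\rangle\le d-2+\tfrac12,$$
which with (4) gives $R_m\le R_1\le Cd/n$.

Now take $m=d-1$ and a constant angle in $(0,\pi/2]$ with $\sin^2\theta_j=\epsilon$. Then
$$a+b\ge\langle\rho_j\kappa_j\rangle-3\epsilon,\qquad b\le\epsilon n\langle\rho_j\rangle,\qquad \tau^2\ge\epsilon(1-\epsilon)n^2\langle\rho_j\rangle^2/N,$$
and $1-2d/n\le\langle\rho_j\rangle\le1$. The function $G$ decreases in its first argument and increases in its second. Substituting these bounds in (7) gives
$$G\ge(d-2)\Big(1-\epsilon-\frac{3d}n\Big)-\frac{d^2}{\epsilon n},\qquad S^{\rm opt}-S\le\frac12+(d+1)\epsilon+\frac{3d^2}n+\frac{d^2}{\epsilon n}.$$
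For $\epsilon=\sqrt{d/n}$ we obtain
$$R_{d-1}\le R^{\rm opt}+\frac1{4n}+3\Big(\frac dn\Big)^{3/2}.$$
Together with (4), this proves both upper bounds of Theorem 2.

**Necessity of $d-1$ levels.** Consider any LM with $m\le d-2$. For $r\in\mathbb C^m$ and a $d\times2$ matrix $u=(u_1,u_2)$, define
$$F_\mu(r,u)=\Big(\sqrt{1-T_\mu}\,(r\otimes u_1),\ \sqrt{T_\mu}\,(r\otimes u_2)\Big).\tag{11}$$
This map is bilinear, and $|F_\mu(r,u)|\le|r||u|$. Here $|\cdot|$ is the Euclidean or Frobenius norm.

We first bound $S^{\rm opt}-S$ from below by an average of $|F_\mu|^2$. Let
$$\phi=\sum_{j=0}^n\sqrt{2j+1}\,\beta_j\phi_j,\qquad \beta_{j-1}=\sqrt{\frac{p_j\kappa_j}{2j}}\quad(1\le j\le N).$$
By the formula (17) for $p_j$, the $\beta_j$ decrease to $\beta_n=0$, and $n\beta_{j-1}^2-(d-1)(1-j^2/N^2)^{d-3/2}$ tends to zero uniformly in $j$. Also $|\phi|^2=\langle(1-\frac1{2j})\kappa_j\rangle=n(\mathbb E\lambda+o(1))$. As shown in Methods,
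$$\phi\otimes e_1=\sum_{j=1}^n\sqrt{j/2}\,\big[(\beta_{j-1}+\beta_j)\xi_j^++(\beta_{j-1}-\beta_j)\xi_j^-\big]=:\Xi_++\Xi_-,\tag{12}$$
where $\xi_j^\pm$ are unit eigenvectors of $X$ with eigenvalues $\pm\kappa_j$.

Since $(j/2)(\beta_{j-1}+\beta_j)^2\le p_j\kappa_j$, Schur's lemma gives
$$\int g[\Xi_+]g^\dagger\,dg\le\frac{X_+}{D_nD_{n+1}}.$$
The other part is negligible, by the uniform convergence just noted:
$$|\Xi_-|^2\le n\beta_0\max_j(\beta_{j-1}-\beta_j)\to0.$$
Exchanging both the two classes and the levels $1,2$ fixes $\phi$ and reverses the sign of $X$. The same statements therefore hold for $\phi\otimes e_2$, with $+$ and $-$ interchanged.

Define the functions
$$v(\mu,g)=K_\mu g\phi,\qquad w(\mu,g)=F_\mu\big(v,(ge_1,ge_2)\big),$$
with norm $\|w\|^2=\sum_\mu\int|w|^2dg$. Then $\|v\|=|\phi|$. By (3) and the triangle inequality,
$$\|w\|\le\sqrt{S^{\rm opt}-S}+o(1),\tag{13}$$
uniformly over machines.

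We now show that $w$ cannot be small. The argument is in the spirit of the van Trees inequality [13], applied in the directions along which the memory state does not change. For $f(g)=Wg\Xi$, with $W$ a linear map and $\Xi$ a tensor, put $\nabla_{ab}f=WgL_{ab}\Xi$, where $L_{ab}$ acts on all factors. The $\nabla_{ab}$ are complex combinations of left-invariant vector fields, so $\nabla_{ab}^\dagger=\nabla_{ba}$ on $L^2(\mathrm U(d))$.

Let $\nabla f$ collect the $\nabla_{ki}f$ with $k\ge3$ and $i\in\{1,2\}$. If $\Xi$ is planar, then $L_{ik}\Xi=L_{kk}\Xi=0$, and so $L_{ik}L_{ki}\Xi=L_{ii}\Xi$. Summing over $i$ and $k$ gives
$$\|\nabla v\|^2=2n(d-2)\|v\|^2,\qquad \|\nabla w\|^2=(2n+1)(d-2)\|w\|^2.\tag{14}$$

Fix $(\mu,g)$ with $v\ne0$. For a $d\times2$ matrix $t$ whose first two rows vanish, let $\nabla_t=\sum t_{ki}\nabla_{ki}$. Leibniz's rule gives
$$\nabla_tw=F_\mu\big(\nabla_tv,(ge_1,ge_2)\big)+F_\mu(v,gt).$$
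The map $t\mapsto F_\mu(v,gt)$ has operator norm at most $|v|$. Its squared Frobenius norm is exactly $(d-2)|v|^2$, because the two effects in (11) sum to the identity.

Since $v\in\mathbb C^m$, the matrices $t$ for which $\nabla_tv$ is a multiple $\alpha(t)v$ of $v$ form a subspace of codimension at most $m-1$. On this subspace, the map above retains a squared Frobenius norm of at least $(d-1-m)|v|^2$, and it equals $\nabla_tw-\alpha(t)w$. Consequently
$$\sqrt{d-1-m}\;|v|^2\le|v|\,|\nabla w|+|w|\,|\nabla v|.$$
This also holds where $v=0$. Integrating, and using Cauchy–Schwarz and (14), we find
$$\|w\|^2\ge\frac{(d-1-m)\,|\phi|^2}{4(d-2)(2n+1)}\longrightarrow\frac{(d-1-m)\,\mathbb E\lambda}{8(d-2)}\ge\frac{d-1-m}{8d}.$$
Equations (13) and (2) now give the lower bound of Theorem 1. Its last assertion follows from (4).

**Memories with at most $(1-\eta)d$ levels.** Regard $\psi=(\psi_0,\psi_1)$ as a $d\times2$ matrix, and let $u=\psi(\psi^\dagger\psi)^{-1/2}$. Its columns are orthonormal, and a $2\times2$ calculation gives $[\psi_0]-[\psi_1]=\lambda([u_1]-[u_2])$. If $r$ is the normalized state of the memory, the excess risk of the machine is therefore
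$$R=\tfrac12\,\mathbb E\big[\lambda\,|F_\mu(r,u)|^2\big].\tag{15}$$
We show by a covering argument that, with probability at least $1/2$, no unit vector $r$ makes this loss small. We will fix $\delta\in(0,1)$ depending on $\eta$, and then a large $A$ depending on $\delta$. Assume first that $d\ge A$ and $n\ge Ad$.

We use the Gaussian representation of symmetric tensors [14], as is also done in [11]. Let $z=(z_0,z_1)\in\mathbb C^{d\times2}$ and $\mu$ have joint density proportional to
$$e^{-|z|^2}\,\big|K_\mu(z_0^{\otimes n}\otimes z_1^{\otimes n})\big|^2.$$
The directions of $z_0,z_1$ and the outcome $\mu$ then have the joint law of the experiment. The squared lengths are independent Gamma variables with mean and variance $\nu=n+d$.

Let $z'=z+\zeta$, where $\zeta$ is an independent standard complex Gaussian matrix. Given $(\mu,z')$, the density of $z$ has the form $|f(z)|^2e^{-2|z|^2}$, with $f$ entire and vector valued. Every such function $f_0$ on $\mathbb C^d$ obeys the reproducing-kernel bound [14]
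$$|f_0(s)|^2e^{-2|s|^2}\le(2/\pi)^d\int|f_0(t)|^2e^{-2|t|^2}\,dt.$$
Apply this along a $d$-dimensional complex subspace and integrate over its orthogonal complement. The projection of $z$ on the subspace has conditional density at most $(2/\pi)^d$. For any subspace determined by $(\mu,z')$ and any $\varrho>0$, it follows that
$$\Pr\big(|\text{projection of }z|\le\varrho\sqrt d\ \big|\ \mu,z'\big)\le\frac{(2\varrho^2d)^d}{d!}\le(2e\varrho^2)^d.\tag{16}$$

Next we replace $u$ by a linear function of $z$. We have $\sqrt\nu\,u=zQ(z^\dagger z/\nu)$, where
$$Q(\Sigma)=\Delta^{-1/2}\big(\Delta^{-1/2}\Sigma\Delta^{-1/2}\big)^{-1/2},\qquad\Delta=\operatorname{diag}\Sigma.$$
The function $Q$ is smooth near the identity, and $Q(1)=1$. Moreover,
$$\mathbb E|z^\dagger z/\nu-1|^2\le4/d,\qquad \mathbb E|z^\dagger\zeta|^2=4\nu,\qquad \mathbb E|\zeta|^2=2d.$$
By Markov's inequality, all three quantities are at most $12$ times these bounds on an event $\mathcal E$ of probability at least $3/4$.

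Put $Q'=Q(z'^\dagger z'/\nu)$. For $A$ large, on $\mathcal E$ we have $\lambda\ge1/2$, the singular values of $Q'$ lie in $[1/2,2]$, and
$$|\sqrt\nu\,u-zQ'|\le C|z|\,\frac{\sqrt\nu+d}{\nu}\le C\Big(1+\frac d{\sqrt\nu}\Big)\le\delta\sqrt d.$$

Condition on a pair $(\mu,z')$ for which $Q'$ has such singular values, and give $\mathbb C^m$ the norm
$$|r|_*=|r|+|F_\mu(r,z'Q')|/\sqrt d.$$
Suppose that $\mathcal E$ occurs and $\nu|F_\mu(r,u)|^2\le\delta^2d$. Then $|F_\mu(r,zQ')|\le2\delta\sqrt d$. Since $|\zeta|\le C\sqrt d$, we also have $|r|_*\le C$.

By the usual volume bound, the set of Euclidean unit vectors with $|r|_*\le C$ contains a $\delta$-net for $|\cdot|_*$ with at most $(C/\delta)^{2m}$ points. The net depends only on $(\mu,z')$. The net point $\tilde r$ nearest to $r$ satisfies
$$|F_\mu(\tilde r,zQ')|\le2\delta\sqrt d+|F_\mu(\tilde r-r,z'Q')|+|F_\mu(\tilde r-r,\zeta Q')|\le C\delta\sqrt d.$$

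For a fixed net point this is unlikely. Let $t_1,\dots,t_d$ be the eigenvalues of $\langle\tilde r|T_\mu|\tilde r\rangle$. The squared singular values of $F_\mu(\tilde r,\cdot)$ are the $t_i$ and the $1-t_i$, so at least $d$ of them are at least $1/2$. Thus $z\mapsto F_\mu(\tilde r,zQ')$ has $d$ singular values of at least $1/\sqrt8$, and (16) bounds the probability by $(C\delta)^{2d}$. A union bound gives
$$\Pr\big(\mathcal E\text{ and }\nu|F_\mu(r,u)|^2\le\delta^2d\big)\le(C/\delta)^{2m}(C\delta)^{2d}\le(C^2\delta^\eta)^{2d}.$$
Choose $\delta$ so that $C^2\delta^\eta\le1/2$. This probability is then at most $1/4$, and (15) gives $R\ge\delta^2d/(8\nu)$.

Two ranges remain. A machine can discard copies, so $R_m$ does not increase with $n$. This covers $d\ge A$ and $n<Ad$. For the finitely many $d<A$, use $R_m\ge R^{\rm opt}$, Eq. (4), and the same monotonicity. Theorem 2 is proved.

**Exact optimality.** Suppose that an LM has $S=S^{\rm opt}$. By (3), for almost every $\mu$, the operator $\sqrt{1-T_\mu}K_\mu$ annihilates the range of $X_+$, and $\sqrt{T_\mu}K_\mu$ annihilates the range of $X_-$. Hence $W=K_\mu^\dagger K_\mu$ satisfies
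$$X_\pm(W\otimes1)X_\mp=0.$$
We show that every Hermitian solution, compressed to the subspace of $\mathcal H$ symmetric under exchange of the two classes, is a multiple of the identity.

Identify the planar part of $\mathcal H$ with the polynomials of degree at most $n$ on the unit sphere of $\mathbb R^3$, by sending the standard spin basis to the spherical harmonics. Its exchange-symmetric part has spins $n,n-2,\dots$, and so consists of the homogeneous polynomials of degree $n$ in $s=(s_1,s_2,s_3)$. On total spins up to $n-\frac12$, the sign of $X$ is multiplication by $\sigma\cdot s$, where $\sigma_i$ are the Pauli matrices (see Methods).

It follows that $(1\pm\sigma\cdot s)(f\otimes e)$ lies in the range of $X_\pm$ whenever $\deg f\le n-1$ and $e\in\mathbb C^2$. Adding the two conditions on $W$, we obtain for such $f$ and $f'$
$$\langle f|W|f'\rangle\,1=\sum_{i,k}\sigma_i\sigma_k\,\langle s_if|W|s_kf'\rangle.$$
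The traceless part says that $\langle s_if|W|s_kf'\rangle$ is symmetric in $i$ and $k$. We may therefore exchange factors between two monomials of degree $n$, and their matrix element depends only on their product. So there is a linear functional $\Lambda$ such that $\langle f|W|f'\rangle=\Lambda(\bar ff')$ for all homogeneous $f,f'$ of degree $n$.

The tensors $e_1^{\otimes2n}$ and $e_2^{\otimes2n}$ correspond to normalized multiples of $(s_1\pm is_2)^n$, which have the same modulus. They thus give $W$ the same expectation value. The basis was arbitrary, so $\langle e^{\otimes2n}|W|e^{\otimes2n}\rangle$ takes equal values on any two orthogonal unit vectors $e$. For $d\ge3$, any two vectors have a common orthogonal vector. This expectation is therefore a constant $w_0$.

The operator $W'=W-w_0$ is again a solution, and by polarization its compression to $V_n=\mathrm{Sym}^{2n}\mathbb C^d$ vanishes. In each plane, its functional $\Lambda$ then vanishes on products of two harmonics of degree $n$. These products span all homogeneous polynomials of degree $2n$ on the sphere. Indeed, their span is rotation invariant, and the square of the Legendre polynomial $P_n$ has a nonzero coefficient on $P_l$ for every even $l\le2n$ [15]. Hence $\Lambda=0$.

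Consequently $W'$ has zero expectation in $\psi_0^{\otimes n}\otimes\psi_1^{\otimes n}+\psi_1^{\otimes n}\otimes\psi_0^{\otimes n}$ for all $\psi_0,\psi_1\in\mathbb C^d$. These vectors depend holomorphically on $(\psi_0,\psi_1)$, so by polarization $W'$ has zero compression to their span. That span is the exchange-symmetric subspace, of dimension $D_n(D_n+1)/2$.

Since $\sum_\mu K_\mu^\dagger K_\mu=1$, some outcome has $w_0>0$. Its Kraus operator is injective on this subspace, which proves Theorem 3.

## Discussion

For balanced training sets of uniformly random pure states, the memory needed for asymptotically optimal classification has dimension exactly $d-1$. The absence of quantum memory in [1] is the case $d=2$ of this rule. For $d\ge3$, exact and asymptotic optimality have very different costs. The first takes $2(d-1)\log_2n+O(1)$ qubits at fixed $d$, and the second takes $\lceil\log_2(d-1)\rceil$.

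Our machine has one limitation that the qubit machine does not have. Its final measurement disturbs the memory, so the guarantees concern one data qudit. They do not show that the machine can be reused.

We have not determined the exact coefficient of $1/n$ below the threshold. The two bounds of Theorem 1 vanish at the same $m$ but differ by a factor of order $d$, and Theorem 2 shows that the upper one has the right order for $m\le(1-\eta)d$ and large $d$. We do not know whether it is sharp for every $m$. Nor do we know whether a memory of bounded size remains asymptotically optimal for noisy qudits.

## Methods

### The distribution $p_j$

By Weyl's formula, the representation with highest weight $(l_1,l_2)$ has dimension
$$\frac{l_1-l_2+1}{l_1+1}\binom{l_1+d-1}{d-1}\binom{l_2+d-2}{d-2}.$$
Taking ratios gives
$$\frac{\pi_j}{p_j}=\frac{2j+1}{2j}\,\frac{N-j}{M-j},\qquad \frac{\pi_{j-1}}{p_j}=\frac{2j-1}{2j}\,\frac{N+j}{M+j},$$
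and hence (6).

The same formula gives $p_j\propto jq_j$, where $q_j=\prod_{i=1}^{d-2}[(N+i)^2-j^2]$. Let
$$U_j=\prod_{i=1}^{d-1}\big[(n+i)(n+i+1)-j(j+1)\big].$$
Then $U_j=q_j(N-j)(M+1+j)$ and $U_{j-1}=q_j(N+j)(M+1-j)$. Their difference is $U_{j-1}-U_j=2(d-1)jq_j$, and $U_N=0$. Therefore, for $1\le j\le N$ and $0\le l\le N$,
$$p_j=\frac{2(d-1)jq_j}{U_0},\qquad \Pr(j>l)=\prod_{i=1}^{d-1}\left[1-\frac{l(l+1)}{(n+i)(n+i+1)}\right].\tag{17}$$
In particular, $j/n$ converges in distribution to $c$.

Dividing $q_j$ by $M^2-j^2$ gives the corresponding product in dimension $d-1$. The normalization in that dimension yields
$$\Big\langle\frac1{M^2-j^2}\Big\rangle=\frac{d-1}{(d-2)M(M+1)},$$
which implies (9).

### Derivation of Eq. (4)

By (2) and (3),
$$2R^{\rm opt}=\mathbb E\lambda-\Big\langle\sqrt{1-j^2/N^2}\Big\rangle=\int_0^1\frac{t}{\sqrt{1-t^2}}\big[\Pr(j>Nt)-\Pr(c>t)\big]dt.$$
Put $t'=(\lfloor Nt\rfloor+\frac12)/N$. At fixed $d$, Eq. (17) gives, uniformly in $t$,
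$$\Pr(j>Nt)=(1-t'^2)^{d-1}+\frac{(d-1)^2}{N}\,t^2(1-t^2)^{d-2}+O(N^{-2}).$$
The quantity $N(t'-t)$ is a bounded periodic function of $Nt$ with mean zero. By the Riemann–Lebesgue lemma, replacing $t'$ by $t$ changes the integral by $o(1/N)$. The first part of (4) now follows from
$$\int_0^1t^3(1-t^2)^{d-5/2}dt=\frac{2}{(2d-1)(2d-3)}.$$

Equation (17) also gives $\Pr(j>l)\le\Pr((n+d)c>l)$. We can thus couple the variables so that $j\le(n+d)c+1$. For $n\ge d$,
$$\lambda-\sqrt{1-j^2/N^2}\le\frac{\max\{0,\,j^2/N^2-c^2\}}{\lambda}\le\frac{3dc^2+4}{N\lambda}.$$
By (1), $\mathbb E\lambda^{-1}\le2$ and $\mathbb E[c^2/\lambda]=\mathbb E\lambda^{-1}-\mathbb E\lambda\le C/d$. This proves the second part.

### Derivation of Eq. (5)

On planar vectors, $X_{11}$ is the difference of the $z$ components of two spins $n/2$. The standard matrix elements between coupled states [15] give
$$X_{11}\phi_j=h_j\kappa_j\phi_{j-1}+h_{j+1}\kappa_{j+1}\phi_{j+1},$$
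with out-of-range terms omitted.

Let $f$ be a planar polynomial of degree $n-1$ in $(x_2,y_2)$. Then
$$|(x_ky_2-x_2y_k)f|^2=|y_2f|^2+|x_2f|^2=N|f|^2.$$
So the $\chi_{j,k}$ with $j<n$ are unit vectors. Multiplication by this minor commutes with $X_{11}$. The action of $X_{11}$ on the $\chi_{j,k}$ is therefore given by the formula above with $n-1$ in place of $n$.

The minors transform as $\Lambda^2\mathbb C^d$. By Pieri's rule, the only constituent of $\Lambda^2\mathbb C^d\otimes(n-1+j,n-1-j)$ with at most two rows is $(n+j,n-j)$. Hence $\chi_{j,k}\in V_j$.

Let $\Omega$ be multiplication by $x_1y_2-x_2y_1$. With our phases, $\phi_j^{(n)}$ is a positive multiple of $\Omega^{n-j}L_{21}^j(x_1y_1)^j$. Capelli's identity
$$\Omega\Omega^\dagger=(L_{11}+1)L_{22}-L_{21}L_{12}$$
shows that $\Omega\Omega^\dagger$ has eigenvalue $n(n+1)-j(j+1)$ on $\phi_j$. Thus
$$L_{1k}\chi_{j,k}=\frac{\Omega\,\phi_j^{(n-1)}}{\sqrt N}=\alpha_j\phi_j,\qquad \alpha_j=\sqrt{\frac{(n-j)(N+j)}{N}}.$$
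Finally, $X_{k1}=[L_{k1},X_{11}]$ gives
$$\langle\chi_{j-1,k}|X_{k1}|\phi_j\rangle=h_j(\alpha_{j-1}\kappa_j-\alpha_j\kappa'_j),\qquad \langle\chi_{j,k}|X_{k1}|\phi_{j-1}\rangle=h_j(\alpha_j\kappa_j-\alpha_{j-1}\kappa'_j),$$
and zero for all other pairs of indices. These expressions simplify to those in (5).

### Planar eigenvectors of $X$

For $1\le j\le n$, the planar part of $\mathcal H\otimes\mathbb C^d$ contains total spin $j-\frac12$ twice. Let $|j,-\rangle$ and $|j,+\rangle$ be the vectors of magnetic number $\frac12$ that come from training spins $j-1$ and $j$, respectively. The Clebsch–Gordan coefficients give
$$\sqrt{2j+1}\,\phi_j\otimes e_1=\sqrt{j+1}\,|j+1,-\rangle-\sqrt j\,|j,+\rangle.$$

Exchange of the two classes acts on $V_j$ as $(-1)^{n-j}$ and reverses the sign of $X$. So $X$ is off-diagonal on the pair $|j,\pm\rangle$, and the first entry of (5) gives $\langle j,-|X|j,+\rangle=-\kappa_j$. The eigenvectors are
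$$\xi_j^\pm=\frac{|j,-\rangle\mp|j,+\rangle}{\sqrt2},$$
and (12) follows by substitution.

On the sphere, $\sigma\cdot s$ commutes with rotations and reverses parity, so it maps each of $|j,\pm\rangle$ to a multiple of the other. At the north pole these vectors equal $\mp\sqrt{j/4\pi}\,e_1$, so the multiple is $-1$. Thus $(\sigma\cdot s)\xi_j^\pm=\pm\xi_j^\pm$. By rotation invariance, $\sigma\cdot s$ is the sign of $X$ on all total spins up to $n-\frac12$.
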